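# GAMBLING ON PATTERNS USING CAPITAL PER SURVIVOR

Claude

*Autonomous unpublished manuscript*

## 0. Summary

A gambler with one unit bets at even money on the binary classes of the $n$ patterns in a known finite set $D$, shown one at a time. Cover [1] stated two results about this game. If the classification $f$ lies in a known nonempty family $F$, proportional betting yields exactly $2^{n-\log|F|}$ units in every order of presentation, and no scheme dominates it. If nothing is known about $f$, there is a scheme (not asserted to be computable from $D$) that yields at least $2^{n-K(f|D)-\log(n+1)}$ units.

We prove both results in full by following one number, the capital divided by the number of hypotheses not yet refuted. Proportional betting doubles this number. Any other bet falls short of doubling it for some class that is still possible. The complexity bound is the case of one particular list of hypotheses.

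The known proofs are already short, and the devices used here are classical. The simplification is that two auxiliary steps disappear: we never sum a scheme's payoff over all classifications, and we never pool several schemes into one.

## 1. Kolmogorov Complexity

Let $D$ be a set of $n\ge1$ patterns, and let $A(p,x)$ be the output, if any, of a fixed universal machine with binary program $p$ on pattern $x$. Write $\ell(p)$ for the length of $p$. Logarithms are to base 2.

**Def.** A program $p$ *computes* $f:D\to\{0,1\}$ if $A(p,x)=f(x)$ for every $x\in D$. The complexity $K(f|D)$ is the least length of such a program.

No property of $A$ will be used. In particular, the results also hold if the machine receives all of $D$ as a further input.

## 2. The Main Theorem

The patterns appear in some order $x_1,\dots,x_n$, and $S_0=1$. In round $k$ the gambler sees $x_k$ and stakes fractions $b_0,b_1\ge0$ of the capital on the two classes, with $b_0+b_1=1$. The class $y=f(x_k)$ is then announced, and the capital becomes

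$$S_k=2b_yS_{k-1}.$$

A *scheme* $b$ chooses the fractions from $x_k$ and the earlier patterns and classes. One scheme *dominates* another on $F$ if it ends with at least as much for every $f\in F$, and with more for some.

Let $F$ be a nonempty finite list of functions $D\to\{0,1\}$, with repetitions allowed. Write $|F|$ for its length and $m(f)$ for the number of times $f$ occurs. An entry is a *survivor* as long as it agrees with every class announced. Cover's proportional scheme is

$$b_y^*=\text{the fraction of the current survivors that assign }x_k\text{ to class }y .$$

If no entry survives, which cannot happen when $f\in F$, let it bet evenly.

**Theorem 1.** *The following hold for every order of presentation.*

*(a) The scheme $b^*$ ends with $S_n(f)=2^n m(f)/|F|$ for every $f\in F$.*

*(b) If a scheme $b$ ever bets differently from $b^*$ against a member of $F$, then it ends with $S_n(g)<2^n m(g)/|F|$ for some $g\in F$.*

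**Remark.** Every scheme therefore either ties $b^*$ throughout $F$ or does strictly worse somewhere in $F$, so none dominates $b^*$. When $F$ is a set, $m(f)=1$ on $F$. Then $b^*$ guarantees $2^{n-\log|F|}$ and no scheme guarantees more, so $b^*$ is minimax. This is all of Theorem 1 of [1]. Part (b) also shows that the minimax bets are unique on plays consistent with $F$.

**Proof.** Let $R_k$ be the capital per survivor after $k$ rounds. Then $R_0=1/|F|$. Against $f\in F$ the last survivors are the copies of $f$, so $R_n=S_n(f)/m(f)$. Announcing a class $y$ with $b_y^*>0$ multiplies the capital by $2b_y$ and the number of survivors by $b_y^*$. Hence

$$R_k=2\,\frac{b_y}{b_y^*}\,R_{k-1}.\tag{1}$$

(a) Under $b^*$ the number $R$ doubles in every round, so $R_n=2^n/|F|$.

(b) Follow the given play until the bets first differ. So far $R$ has doubled in every round. Both pairs of fractions sum to 1, so $b_y<b_y^*$ for some $y$. Announce this $y$, and $R$ less than doubles. Use the same rule whenever the bets differ again. When they agree, announce the class assigned by any survivor. By (1), $R$ never more than doubles, so $R_n<2^n/|F|$. Every announced class had $b_y^*>0$, so some entry $g$ survives to the end, and we have just played $b$ against $g$. ∎

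### Applications and Examples

**1.** If $F$ is the set of all $2^n$ classifications, $b^*$ bets evenly and ends with one unit. By (b), a scheme that makes even one uneven bet loses money on some classification.

**2.** Let $D\subset\mathbb R^d$ with $n\ge2d\ge2$, and suppose that any $d+1$ of the vectors $(x,1)$, $x\in D$, are linearly independent. By [2], the set $F$ of linear threshold functions on $D$ has $2\sum_{k=0}^d\binom{n-1}{k}$ members. The standard estimate $\sum_{k=0}^d\binom nk\le2^{nH(d/n)}$ for $d\le n/2$, where $H$ is the binary entropy, now gives

$$S_n(f)\ge2^{\,n(1-H(d/n))-1}\qquad\text{for all } f\in F.$$

The count from [2] is needed only for this example.

**3.** Suppose $f$ lies in one of the nonempty families $F_0,\dots,F_n$, for instance the polynomial threshold functions of each degree. Take a common multiple $L$ of their sizes. For each $r$, enter every member of $F_r$ in the list $L/|F_r|$ times. The list has length $(n+1)L$, so (a) gives

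$$S_n(f)\ge2^{\,n-\log|F_r|-\log(n+1)}\qquad\text{for all } r \text{ and all } f\in F_r.$$

### Final Theorem

**Theorem 2.** *For each $D$ there is a scheme such that, for every $f:D\to\{0,1\}$ and every order of presentation,*

$$S_n(f)\ge2^{\,n-K(f|D)-\log(n+1)}.$$

**Proof.** Let a binary string of length less than $n$ *name* the function it computes on $D$, or the zero function if it computes none. Let a string of length $n$ name the function whose table of values it is, in a fixed enumeration of $D$. Then every $f$ has a name of length $j=\min\{K(f|D),n\}$.

For each $z\in\{0,1\}^n$, enter in $F$ the functions named by the $n+1$ prefixes of $z$, from the empty string to $z$ itself. Thus $|F|=(n+1)2^n$. A name of length $j$ is a prefix of $2^{n-j}$ strings $z$, so $m(f)\ge2^{n-j}$. By Theorem 1(a), proportional betting on this list gives

$$S_n(f)=\frac{m(f)}{n+1}\ge\frac{2^{\,n-K(f|D)}}{n+1}.\qquad∎$$

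**Comment.** The list depends on which programs halt. Like the statement in [1], Theorem 2 asserts that a scheme exists, and gives no algorithm for finding it from $D$.

**Comment on earlier work.** Neither theorem is proved in [1]. For Theorem 1 it refers to a manuscript in preparation, presumably the later report [3], which we have not seen. The shortest earlier route that we know has three steps.

1. The payoff $2^n/|F|$ is attained by telescoping the proportional bets, or by pooling gamblers who each stake everything on one sequence. See the card game in [4, Ch. 6] and [5].
2. Optimality follows from the identity $\sum_f S_n(f)=2^n$, summed over all classifications. This is proved separately for an arbitrary scheme, by induction or by tossing a fair coin. The argument belongs to Ville's theory of martingales [6], surveyed in [7, §4]. Its form for logarithmic loss is Shtarkov's [8].
3. The complexity bound follows by counting the functions of each complexity and pooling $n+1$ schemes, as Example 4 of [1] suggests. Equivalently, one bounds the total mass of a prior and repeats step 1 with weights.

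Our part (a) is the telescoping argument of step 1, and we claim no gain there. The gain is that equation (1) also does the other two jobs. It replaces the identity in step 2 by a comparison of two fractions, and it finds the losing classification in a single pass through the patterns. Since (1) is indifferent to repetitions in $F$, step 3 becomes a substitution into (a).

The devices themselves are borrowed. Announcing the class on which the gambler has staked too little is the usual diagonalization against a martingale [9], here measured relative to $b^*$. Counting survivors is familiar from the halving algorithm [10]. Weighting a program by the number of its extensions to a fixed length goes back to Solomonoff [11]. We offer only their arrangement into a proof with fewer steps, and with an argument this elementary we cannot rule out that the arrangement has been noticed before.
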